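# Convergence Rates and Their Limits for Multitaper Whittle Estimation with a Lasso Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—The lasso-penalized multitaper Whittle estimator fits a sparse basis expansion to the log spectral density of a stationary time series. Its existing error bound is conditional on two random events, and the rate $s\log N/\sqrt N$, for $s$ active basis functions and $N$ observations, was left as a conjecture. We prove a finite-sample bound that assumes neither event. It applies to linear processes with more than four moments and bounded leakage, and to $p$ bounded basis functions satisfying a deterministic compatibility condition. If the tapering bias is small and $\log p$ is below a power of $N$, the $L_1$ and uniform errors are of order $s\sqrt{\log p/N}$ whenever this quantity is small. Under a restricted eigenvalue condition, $\log p$ improves to $\log(ep/s)$. For cosine bases we give matching minimax lower bounds, in the uniform norm when $s\le p^{1/2-\epsilon}$. The restrictions on bias and sparsity cannot be removed: with about $N/2$ cosines and a fixed number of sine tapers, there are Gaussian examples with $s=1$, and with $s$ of order $\sqrt N$, in which every tuning parameter gives an inconsistent estimate. For at most $N/2$ cosines and a known bound on the log spectrum, a convex modification attains the minimax $L_1$ and $L_2$ rates without either restriction.**

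***Index Terms*—Basis expansion; lasso; minimax rates; multitaper spectral estimates; quadratic forms; Whittle likelihood.**

## I. Introduction

The spectral density function (SDF) describes how the variance of a stationary time series is distributed over frequency. Multitaper (MT) estimates [1] of the SDF control leakage, but remain variable when few tapers are used. Tang, Craigmile and Zhu [2] reduce this variability by inserting an MT estimate into the Whittle likelihood [3], expanding the log SDF in a large basis, and adding a lasso penalty [4].

Theorem 1 of [2] bounds the error of this estimator on an event where the score is small, assuming that the random loss satisfies a compatibility inequality. Neither condition is verified there. A heuristic argument and simulations suggest a rate of $s\log N/\sqrt N$ for the $L_1$ error of the coefficients and the uniform error of the log SDF.

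The lasso theory for independent responses does not settle this question, because MT estimates are dependent over frequency and biased. That theory includes oracle inequalities for generalized linear models [5], [6]. For gamma regression with $n$ observations, Li *et al.* [7] obtain support recovery when $s^2\log^2p$ is small relative to $n$, and a sample size quadratic in $s$ also appears in [8]. For linear regression, Bellec *et al.* [9] replace $\log p$ by the optimal $\log(ep/s)$.

For time series, Comte [10] and Bigot *et al.* [11] give adaptive rates for other spectral estimators of Gaussian processes. Concentration bounds for spectral estimates are proved in [12], [13] under Gaussian or sub-Gaussian assumptions, and Xiao and Wu [14] give deviation bounds for quadratic forms under moment conditions. Work on sparse spectral precision matrices, such as [15], [16], concerns sparsity across component series rather than in an expansion over frequency. We know of no earlier proof of the rate conjectured in [2].

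Our main result is a finite-sample bound for the estimator of [2], for linear processes with $q>4$ moments and bounded basis functions. It needs only a deterministic compatibility condition, bounded leakage, and smallness of the bound itself. For sine tapers and SDFs that are Hölder continuous of order $1/2$ and bounded away from zero and infinity, it proves the conjecture, with a rate smaller by a factor $\sqrt{\log N}$. For cosine bases we then establish minimax lower bounds, show that the restrictions on sparsity and bias are necessary, and give a modified estimator that avoids both.

Section II defines the estimator, and Section III quantifies leakage and bias. The main theorem is in Section IV and the lower bounds are in Section V. Section VI treats the modified estimator, and Section VII lists what remains open. All proofs are in the Appendix.

## II. Basis Models and the MT-Whittle Estimator

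We observe $X_1,\dots,X_N$, $N\ge4$, from a real, zero-mean stationary process with positive SDF $S$. Functions of frequency have period one, and integrals are over $[-1/2,1/2]$. For real tapers with $\sum_th_{k,t}^2=1$, let

$$J_k(f)=\sum_{t=1}^Nh_{k,t}X_te^{-i2\pi ft},\qquad \widehat S^{(\mathrm{mt})}(f)=\frac1K\sum_{k=1}^K|J_k(f)|^2 .$$

The *sine tapers* [17] are $h_{k,t}=\{2/(N+1)\}^{1/2}\sin\{k\pi t/(N+1)\}$, with $K<N$. Replacing $k$ by $k+1$, as in [2], changes nothing below.

Let $M=\lceil N/2\rceil-1$ and $f_j=j/N$. Given a vector $\phi(f)\in\mathbb R^p$ of basis functions, the *penalized MT-Whittle estimator* $\widehat\beta$ is any minimizer of

$$\mathcal L(\beta)=\frac1M\sum_{j=1}^M\Big\{\phi^\top(f_j)\beta+\widehat S^{(\mathrm{mt})}(f_j)e^{-\phi^\top(f_j)\beta}\Big\}+\lambda\|\beta\|_1, \tag{1}$$

and $\widehat S=\exp(\phi^\top\widehat\beta)$. The tuning parameter of [2] is $M\lambda$. We write $\|v\|_\Phi^2=M^{-1}\sum_j\{\phi^\top(f_j)v\}^2$.

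Our main example is the *cosine basis* of Bloomfield [18],

$$\phi_0=1,\qquad \phi_l(f)=\sqrt2\cos(2\pi lf),\quad l=1,\dots,p-1 .$$

We call $l$ the lag. For this basis, $\Theta(s,p,L)$ is the set of $\beta$ with at most $s$ nonzero entries and $\sup_f|\phi^\top(f)\beta|\le L$. Positive constants $c$ and $C$ may change from line to line.

## III. Leakage and Bias

Put $R_j=\widehat S^{(\mathrm{mt})}(f_j)/S(f_j)$. Let $Y\in\mathbb R^{2KM}$ stack the real and imaginary parts of $J_k(f_j)/\{KS(f_j)\}^{1/2}$, so that $R_j$ is the squared length of the $j$th block of $Y$. A *leakage bound* is a number $\Lambda\ge1$ such that

$$\|\mathrm{Cov}(Y)\|\le\Lambda\quad\text{and}\quad\Lambda^{-1}\le ER_j\le\Lambda\ \text{ for all }j,$$

where $\|\cdot\|$ is the operator norm. The *tapering bias* is

$$b=\Big\{\frac1M\sum_{j=1}^M(ER_j-1)^2\Big\}^{1/2}.$$

Both quantities are deterministic and are easily controlled.

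**Proposition 1.**

*(a) If $|\log S|\le L$ and $K^{-1}\sum_kh_{k,t}^2\le\tau/N$ for all $t$, we may take $\Lambda=\tau e^{2L}$. Sine tapers have $\tau=2$.*

*(b) For sine tapers, if $S(f)\le A(1+N|f-f'|)S(f')$ for all $f,f'$, we may take $\Lambda=C_KA$.*

*(c) For sine tapers and $|\log S|\le L$, we have $b\le C_LA\sqrt{K/N}$ if $|S(f)-S(f')|\le A|f-f'|^{1/2}$ for all $f,f'$. We have $b\le C_L(KD/N)^2$ if $\log S$ is a trigonometric polynomial of degree $D$.*

Part (b) allows the dynamic range to grow with $N$. Any fixed continuous positive SDF satisfies it with $A=2$ for large $N$.

## IV. Theory

We use three assumptions.

**Assumption (A1)** (Sparsity) We have $\log S=\phi^\top\beta^0$, where $\beta^0$ vanishes outside a set $T$ of size $s\ge1$, and $\sup_f\|\phi(f)\|_\infty\le B$.

**Assumption (A2)** (Compatibility) For some $\kappa>0$, some integer $1\le m\le s$, and all $v\in\mathbb R^p$,

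$$\|v_T\|_1\le\frac{\sqrt s}{\kappa}\|v\|_\Phi+\frac13\|v_{T^c}\|_1,\qquad \sqrt m\,\|v\|_2\le\frac{\sqrt s}{\kappa}\|v\|_\Phi+\|v\|_1 .$$

**Assumption (A3)** (Linear process) We have $X_t=\sum_{n\in\mathbb Z}\psi_n\varepsilon_{t-n}$ with $\sum_n\psi_n^2<\infty$. The $\varepsilon_t$ are independent, with mean zero, variance one and $E|\varepsilon_t|^q\le\mu$ for some $4<q\le8$.

For $m=1$ the second inequality in (A2) is automatic, and the first follows from the usual compatibility condition [6]. For $m=s$, (A2) is a restricted eigenvalue condition. Assumption (A3) covers Gaussian processes and the exponential innovations simulated in [2]. Define

$$\alpha_N(x)=e^{-x}+N(x/N)^{q/4},$$

which tends to zero when $x\to\infty$ and $x=o(N^{1-4/q})$.

**Theorem 1.** *Assume (A1)–(A3), and let $\Lambda$ be a leakage bound. There are constants $c,C$, depending only on $(q,\mu,B,\Lambda)$, with the following property. If $x\ge\log(ep/m)$,*

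$$\lambda\ge C\sqrt{x/N}\qquad\text{and}\qquad\Delta:=\frac{s\lambda}{\kappa^2}+\frac{b^2}{\lambda}\le c, \tag{2}$$

*then, with probability at least $1-C\alpha_N(x)$, (1) has a minimizer and every minimizer satisfies*

$$\|\widehat\beta-\beta^0\|_1+\sqrt m\,\|\widehat\beta-\beta^0\|_2+\sup_f|\log\widehat S(f)-\log S(f)|\le C\Delta \tag{3}$$

*and $\|\widehat\beta-\beta^0\|_\Phi^2\le C\lambda\Delta$. If $m=1$, then on the same event*

$$\Big\|\frac1M\sum_{j=1}^M(R_j-1)\phi(f_j)\Big\|_\infty\le C\big(\sqrt{x/N}+b\big). \tag{4}$$

**Corollary 1.** *Assume (A1) and (A3), with sine tapers and $|\log S|\le L$.*

*(a) Suppose that (A2) holds with $m=1$ and that $S$ is Hölder continuous of order $1/2$. Keep $B,\kappa,q,\mu,L$ and the Hölder constant fixed as $N\to\infty$. Let $p\to\infty$, $\log p=o(N^{1-4/q})$, $K=O(\log p)$ and $s\sqrt{\log p/N}\to0$. For $\lambda=C\sqrt{\log p/N}$ with $C$ a large constant,*

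$$\|\widehat\beta-\beta^0\|_1+\sup_f|\log\widehat S(f)-\log S(f)|=O_p\big(s\sqrt{\log p/N}\big),$$

*and the left side of (4) is $O_p(\sqrt{\log p/N})$.*

*(b) Take the cosine basis with $p\le M+1$, and let $D$ be the largest lag in the support of $\beta^0$. Suppose that $x\ge\log(ep/s)$, $s\sqrt{x/N}\le c$ and $KD\le N^{3/4}(sx)^{1/4}$. For $\lambda=C\sqrt{x/N}$, with probability at least $1-C\alpha_N(x)$, the bound (3) holds with $m=s$ and right side $Cs\sqrt{x/N}$. The constants depend only on $(q,\mu,L)$.*

When $p$ is of order $N$, part (a) improves both the conjectured score bound [2, eq. (19)] and the conjectured estimation rate by a factor $\sqrt{\log N}$. In part (b) no condition on the design is left to verify.

Assumption (A2) with $m=1$ is implied by the random compatibility assumption of [2], once the latter holds with probability at least $1/2$. To see this, shrink $v$ to zero in [2, eq. (13)] and take expectations. This gives (A2) with $\kappa^2=c_0/\Lambda$, where $c_0$ is the constant in that display. Theorem 1 also holds, with the same proof, if some coordinates in $T$, such as an intercept, are unpenalized.

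The heuristic in [2] bounds the score through $\max_j|R_j-1|$. That step costs a factor $\sqrt M$, which is dropped in [2, eq. (18)], so cancellation between frequencies is essential. We obtain it from a deviation inequality for many quadratic forms whose heavy-tail term does not depend on their number (Lemma 1 in Appendix B). The same inequality controls the random curvature of the loss. The use of the largest few noise coordinates follows [9], and the localization by convexity follows [5].

## V. Lower Bounds

In this section the process is Gaussian and the basis is the cosine basis.

### A. Minimax rates

**Theorem 2.** *Let $4\le p\le N$, $1\le s\le p/4$ and $L\ge1$. There is an absolute constant $c>0$ such that, for $r=1,2$,*

$$\inf_{\widetilde\beta}\ \sup_{\beta\in\Theta(s,p,L)}P_\beta\Big(\|\widetilde\beta-\beta\|_r\ge c\,s^{1/r}\sqrt{\log(ep/s)/N}\Big)\ge\frac14, \tag{5}$$

$$\inf_{\widetilde g}\ \sup_{\beta\in\Theta(s,p,L)}P_\beta\Big(\sup_f|\widetilde g(f)-\phi^\top(f)\beta|\ge c\,s\sqrt{\log(1+p/s^2)/N}\Big)\ge\frac14 . \tag{6}$$

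*The infima are over all estimators based on $X_1,\dots,X_N$.*

Take $x$ to be a large constant multiple of $\log(ep/s)$ in Corollary 1(b), and suppose that its conditions hold with $D=p-1$. The penalized MT-Whittle estimator is then minimax rate optimal over $\Theta(s,p,L)$ in $L_1$ and $L_2$. It is also optimal in the uniform norm if $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. The form of (6), and the prior used to prove it, come from the result of Collier *et al.* [19] for Gaussian sequences.

### B. Necessity of the restrictions on sparsity and bias

We now take $p=M+1$, the choice made in [2].

**Theorem 3.** *Let $N$ be odd and $p=M+1$, and use sine tapers. Constants without a subscript $K$ are absolute.*

*(a) There is a constant $C_0$ such that, for every $C_0\le s\le M$, some $\beta^0\in\Theta(s,p,1)$ with largest lag at most $s$ has the following properties. For every data set and every $\lambda\ge C_0/s$, every minimizer of (1) satisfies*

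$$\|\widehat\beta-\beta^0\|_2\ge1/19 .$$

*If also $s\ge C_K\sqrt N$, then with probability at least $1-C_K/N$ we have $\|\widehat\beta-\beta^0\|_2\ge c_K$ for all $\lambda\ge0$ and all minimizers.*

*(b) Let $\log S(f)=\cos(2\pi Df)$, where $1\le D\le M$ is coprime to $N$, and let $x\ge2$. With probability at least $1-C(e^{-x}+x^2/N)$, for all $\lambda\ge0$ and all minimizers,*

$$\sup_f|\log\widehat S(f)-\log S(f)|\ge c(D/N)^2-C\sqrt{x/N}.$$

Part (a) shows that the requirement in (2) that $s\lambda$ be small is sharp up to a constant. Fix $K$ and let $\lambda$ be of order $\sqrt{\log N/N}$. As $s$ crosses the order $\sqrt{N/\log N}$, the worst $L_2$ error over models with lags at most $s$ changes from $O(\sqrt{s\log N/N})$ to a constant. This happens although the log SDF is bounded, the basis is orthonormal and the bias is negligible. Beyond the order $\sqrt N$, no tuning rule helps, including cross-validation and information criteria.

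Part (b) shows that the conjectured rate cannot hold uniformly over sparse models. For $s=1$ it fails when $D\ge N^{3/4+\epsilon}$, so the exponent $3/4$ in Corollary 1(b) is sharp. At $D=M$ the estimator is inconsistent.

## VI. A Modified Quasi-Likelihood

Both failures in Theorem 3 are due to the estimator rather than to the estimation problem. To avoid them we use unbiased autocovariances, a canonical link, and a lower bound on the fitted log SDF. Let

$$\widehat\gamma(h)=\frac1{N-|h|}\sum_{t=1}^{N-|h|}X_tX_{t+|h|},\qquad \widehat S^{(\mathrm u)}(f)=\sum_{|h|\le N/2}\widehat\gamma(h)e^{-i2\pi fh}.$$

Let $\widetilde\beta$ solve the convex problem

$$\min_\beta\ \int\big\{e^{\phi^\top\beta}-\widehat S^{(\mathrm u)}\phi^\top\beta\big\}\,df+\lambda\|\beta\|_1\quad\text{subject to}\quad\inf_f\phi^\top(f)\beta\ge-L. \tag{7}$$

This is a penalized form of the information projection used in [11]. A different way to remove the bias of the Whittle likelihood is given in [20].

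**Theorem 4.** *Assume (A1), (A3) and $|\log S|\le L$. Suppose that the basis functions are even trigonometric polynomials of degree at most $N/2$, and that (A2) holds with $\|v\|_\Phi^2$ replaced by $\int(\phi^\top v)^2$. If $x\ge\log(ep/m)$ and $\lambda\ge C\sqrt{x/N}$, then with probability at least $1-C\alpha_N(x)$,*

$$\|\widetilde\beta-\beta^0\|_1+\sqrt m\,\|\widetilde\beta-\beta^0\|_2+\sup_f|\phi^\top(f)\widetilde\beta-\log S(f)|\le Cs\lambda/\kappa^2,$$

*where $C$ depends only on $(q,\mu,B,L)$.*

The cosine basis satisfies this version of (A2) with $\kappa=1$ and $m=s$. Hence (7) attains the rates in (5) for all $p\le N/2$ and $s\le p/4$. It attains the rate in (6) when $s\le p^{1/2-\epsilon}$. The price is that the constants depend on the dynamic range, which Proposition 1(b) can avoid for the MT-Whittle estimator.

## VII. Discussion

We have replaced the conditional bound of [2] by a finite-sample bound for linear processes. For cosine bases we have shown that its rate is optimal in the ranges stated above, and that its two restrictions are necessary.

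Several questions remain. Like [2, Theorem 1], our results concern bounded basis functions. They are not designed to be sharp for normalized wavelets, for which $B$ grows with $N$. We have not treated nonlinear processes, nor determined the uniform minimax rate when $s\ge p^{1/2-o(1)}$. For $s$ between $\sqrt{N/\log N}$ and $\sqrt N$, Theorem 3(a) does not cover $\lambda<C_0/s$. Finally, our upper bounds use deterministic tuning parameters and do not cover the selection rules proposed in [2].

## Appendix A: Proof of Proposition 1

Only second moments are involved, so we may take $X=\psi*\varepsilon$, where $\varepsilon$ is white noise and the transfer function $\Psi$ satisfies $|\Psi|^2=S$. Then $Y=G\varepsilon$ for a linear map $G$ on $\ell^2(\mathbb Z)$, and $\|\mathrm{Cov}(Y)\|=\|G\|^2$.

Let $H_k(y)=\sum_th_{k,t}e^{-i2\pi yt}$ and $\mathcal H=K^{-1}\sum_k|H_k|^2$. Then $\mathcal H$ is an even probability density, and

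$$ER_j=\int\mathcal H(y)\frac{S(f_j-y)}{S(f_j)}\,dy. \tag{8}$$

For (a), (8) gives $e^{-2L}\le ER_j\le e^{2L}$. For $v\in\ell^2(\mathbb Z)$, Parseval's identity on the $N$ Fourier frequencies gives

$$\|Gv\|_2^2\le e^L\frac NK\sum_{k,t}h_{k,t}^2(\psi*v)_t^2\le\tau e^{2L}\|v\|_2^2 .$$

Since $\tau\ge1$, this proves (a).

Now extend the sine tapers by zero outside $1\le t\le N$. For $1\le t\le N$, the second difference of the $k$th taper is $-4\sin^2\{k\pi/(2N+2)\}h_{k,t}$. It follows that the squared first differences sum to at most $(2\pi K/N)^2$. The absolute second differences, including the two boundary terms, sum to at most $CK^2N^{-3/2}$. Using $|\sin\pi y|\ge2|y|$ and $|H_k|\le\sqrt N$, we obtain

$$\int y^2\mathcal H(y)\,dy\le\Big(\frac{\pi K}{2N}\Big)^2,\qquad |H_k(y)|\le\frac{C_K\sqrt N}{(1+N|y|)^2}\quad(|y|\le1/2). \tag{9}$$

For (b), (8), (9) and Jensen's inequality bound both $ER_j$ and $1/ER_j$ by $A(1+\pi K/2)$. Let $\omega_j(f)=(1+N|f-f_j|)^{-3/2}$, with distance measured on the circle. Then $\int\omega_j\le C/N$ and $\sum_j\omega_j\le C$. If $v$ has Fourier transform $\widehat v$, then (9) and the Cauchy–Schwarz inequality give

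$$\frac1{S(f_j)}\Big|\int H_k(f_j-f)\Psi(f)\widehat v(f)\,df\Big|^2\le C_KAN\Big(\int\omega_j|\widehat v|\Big)^2\le C_KA\int\omega_j|\widehat v|^2 .$$

Summing over $j$ and averaging over $k$ yields $\|G\|^2\le C_KA$.

The first claim in (c) follows from (8), (9) and Jensen's inequality. For the second, Bernstein's inequality for trigonometric polynomials gives $|S''|\le e^L(L+L^2)(2\pi D)^2$. Expand (8) to second order, note that $\mathcal H$ is even, and apply (9). ∎

## Appendix B: A Deviation Inequality for Quadratic Forms

For $z\in\mathbb R^n$, let $\|z\|_{(m)}$ be the root mean square of the $m$ largest values $|z_l|$. This is a norm. Separating those $m$ coordinates from the rest shows that

$$|z^\top v|\le\|z\|_{(m)}\big(\|v\|_1+\sqrt m\,\|v\|_2\big). \tag{10}$$

**Lemma 1.** *Let $\varepsilon$ be as in (A3). Let $Y=G\varepsilon$, where $G$ has finitely many rows, $\|G\|^2\le\Lambda$ and $\|G\|_F^2\le\Lambda N$. Let $A_1,\dots,A_n$ be symmetric matrices with $\|A_l\|\le B$, and put $Z_l=N^{-1}(Y^\top A_lY-EY^\top A_lY)$. For $1\le m\le n$ and $x\ge\log(en/m)$,*

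$$P\big(\|Z\|_{(m)}>C\Lambda B\sqrt{x/N}\big)\le C\alpha_N(x),$$

*where $C$ depends only on $(q,\mu)$.*

*Proof.* By scaling, take $\Lambda=B=1$. We may assume that $G$ has finitely many columns $g_t$, since truncating the columns gives $L_2$ convergence of $Y$. Put $w_t=\|g_t\|_2^2$ and $Q^l=G^\top A_lG$. Then

$$w_t\le1,\qquad\sum_tw_t\le N,\qquad\sum_{t'}(Q^l_{tt'})^2=\|G^\top A_lg_t\|_2^2\le w_t. \tag{11}$$

The last bound does not depend on $l$, and this is what will remove $n$ from the heavy-tail term.

*Step 1: Randomization.* We use two standard facts, valid for any convex $F:\mathbb R^n\to\mathbb R$. Below, $\varepsilon'$ is an independent copy of $\varepsilon$, and $\sigma_t,\sigma_t'$ are independent random signs. For independent random vectors $\xi_t$, symmetrization gives

$$EF\Big(\sum_t(\xi_t-E\xi_t)\Big)\le EF\Big(2\sum_t\sigma_t\xi_t\Big).$$

For fixed vectors $a_{tt'}$, decoupling [21, Theorem 8.11] gives

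$$EF\Big(\sum_{t\ne t'}a_{tt'}\varepsilon_t\varepsilon_{t'}\Big)\le EF\Big(4\sum_{t,t'}a_{tt'}\varepsilon_t\varepsilon'_{t'}\Big).$$

Split $NZ$ into its diagonal and off-diagonal parts. Symmetrize the first part. Decouple the second and symmetrize it twice. This gives

$$EF(NZ)\le\tfrac12EF(4U^{\mathrm d})+\tfrac12EF(32U^{\mathrm o}), \tag{12}$$

where

$$U_l^{\mathrm d}=\sum_tQ^l_{tt}\sigma_t\varepsilon_t^2,\qquad U_l^{\mathrm o}=\sum_{t,t'}Q^l_{tt'}\sigma_t\varepsilon_t\sigma'_{t'}\varepsilon'_{t'} .$$

*Step 2: Conditional bounds.* Let $E_\sigma$ denote expectation over the signs, and let $D_\varepsilon=\mathrm{diag}(\varepsilon_t)$. Define

$$W=\sum_tw_t(\varepsilon_t^4+\varepsilon_t'^4),\qquad V=\|GD_\varepsilon\|^2+\|GD_{\varepsilon'}\|^2 .$$

We claim that for $U=U^{\mathrm d}$ and $U=U^{\mathrm o}$,

$$E_\sigma e^{\theta U_l}\le e^{\theta^2W}\quad\text{if }|\theta|V\le1. \tag{13}$$

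For $U^{\mathrm d}$ this follows from (11) and $\cosh y\le e^{y^2/2}$. For $U^{\mathrm o}$, the matrix $P=D_\varepsilon Q^lD_{\varepsilon'}$ has $\|P\|\le V/2$. It also has $\|P\|_F^2\le W/2$, by (11) and $2\varepsilon_t^2\varepsilon_{t'}'^2\le\varepsilon_t^4+\varepsilon_{t'}'^4$. Replacing the signs by standard normal variables can only increase the moment generating function. If $\nu_i$ are the singular values of $P$, the result is $\prod_i(1-\theta^2\nu_i^2)^{-1/2}\le e^{\theta^2\|P\|_F^2}$. This proves (13).

Set $\zeta=\sqrt{W/x}+V$. If $\zeta=0$ then $U=0$. Otherwise (13) gives $E_\sigma e^{|U_l|/\zeta}\le2e^x$. The function $y\mapsto e^{\sqrt y}$ is convex on $[1,\infty)$. Jensen's inequality, applied to the $m$ largest values of $\max(U_l^2/\zeta^2,1)$, yields

$$E_\sigma e^{\|U\|_{(m)}/\zeta}\le\frac em\sum_lE_\sigma e^{|U_l|/\zeta}\le2e^{2x}.$$

Since $y_+\le e^y$, it follows that

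$$E_\sigma(\|U\|_{(m)}-3x\zeta)_+\le2\zeta e^{-x}. \tag{14}$$

*Step 3: Removing the conditioning.* Put $u=(N/x)^{1/4}$ and $\Omega=x\zeta/\sqrt{Nx}$, so that $\Omega\le1+W/N+V/u^2$. We have

$$\|GD_\varepsilon\|^2=\Big\|\sum_t\varepsilon_t^2g_tg_t^\top\Big\|\le u^2+\sum_tw_t\varepsilon_t^2\,1\{|\varepsilon_t|>u\}.$$

Therefore $E(V/u^2-2)_+\le2\mu N(x/N)^{q/4}$.

The von Bahr–Esseen inequality [22] states that $E|\sum_t\xi_t|^r\le2\sum_tE|\xi_t|^r$ for independent centered variables and $1\le r\le2$. Taking $r=q/4$, and noting that $EW\le2\mu N$, gives

$$E(W/N-2\mu-1)_+\le E|(W-EW)/N|^{q/4}\le CN^{1-q/4}.$$

Let $C_1=2\mu+4$. As $x\ge1$, we obtain $E(\Omega-C_1)_+\le CN(x/N)^{q/4}$ and $\zeta\le\Omega\sqrt{Nx}$. Together with (14), these imply

$$E\big(\|U\|_{(m)}-3C_1\sqrt{Nx}\big)_+\le C\sqrt{Nx}\,\alpha_N(x).$$

Apply (12) with $F(z)=(\|z\|_{(m)}-96C_1\sqrt{Nx})_+$. Markov's inequality, applied to the event $F(NZ)>\sqrt{Nx}$, finishes the proof. ∎

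## Appendix C: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Define

$$Z=\frac1M\sum_j(R_j-ER_j)\phi(f_j),\qquad Z'=\frac1M\sum_j(R_j-ER_j)\phi(f_j)\phi^\top(f_j).$$

Under (A3), $Y=G\varepsilon$ with $\|G\|^2\le\Lambda$ and $\|G\|_F^2=\sum_jER_j\le\Lambda N$. Since $N\le4M$, the entries of $Z$ and $Z'$ have the form in Lemma 1, with diagonal matrices of norm at most $4B$ and $4B^2$.

Apply Lemma 1 to $Z$. Apply it also to $Z'$, viewed as a vector, with $(n,m,x)$ replaced by $(p^2,m^2,2x)$. For a large enough constant in (2), with probability at least $1-C\alpha_N(x)$,

$$\|Z\|_{(m)}\le C'\sqrt{x/N}\le\lambda/8,\qquad\|Z'\|_{(m^2)}\le\lambda. \tag{15}$$

We work on this event. For $m=1$, (4) follows at once, because the bias adds at most $Bb$ to each coordinate.

For $\delta\in\mathbb R^p$, write $u_j=\phi^\top(f_j)\delta$ and $\|\delta\|_*=\|\delta\|_1+\sqrt m\,\|\delta\|_2$. By (A2),

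$$\|\delta\|_*\le2\|\delta\|_1+\kappa^{-1}\sqrt s\,\|\delta\|_\Phi. \tag{16}$$

Using (10), (15), (16) and then the first inequality in (A2),

$$\begin{aligned}
&Z^\top\delta+\lambda\big(\|\beta^0\|_1-\|\beta^0+\delta\|_1\big)\\
&\quad\le\frac{\lambda\sqrt s}{8\kappa}\|\delta\|_\Phi+\frac\lambda4\|\delta\|_1+\lambda\big(\|\delta_T\|_1-\|\delta_{T^c}\|_1\big)\\
&\quad=\frac{\lambda\sqrt s}{8\kappa}\|\delta\|_\Phi+\frac{3\lambda}2\Big(\|\delta_T\|_1-\frac13\|\delta_{T^c}\|_1\Big)-\frac\lambda4\|\delta\|_1\\
&\quad\le\frac{2\lambda\sqrt s}\kappa\|\delta\|_\Phi-\frac\lambda4\|\delta\|_1 .
\end{aligned} \tag{17}$$

Let $\mathcal E(\delta)=M^{-1}\sum_jR_j(e^{-u_j}+u_j-1)\ge0$. On moving from $\beta^0$ to $\beta^0+\delta$, the unpenalized part of (1) changes by

$$\mathcal E(\delta)-Z^\top\delta-\frac1M\sum_j(ER_j-1)u_j .$$

The last term is at most $b\|\delta\|_\Phi$ in absolute value. Put $r=2\lambda\sqrt s/\kappa+b$, so that $r^2/\lambda\le8\Delta$.

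The set $\mathcal C=\{\delta:\mathcal L(\beta^0+\delta)\le\mathcal L(\beta^0)\}$ is closed and convex, and it contains zero. By (17) and (16), every $\delta\in\mathcal C$ satisfies

$$\mathcal E(\delta)+\frac\lambda4\|\delta\|_1\le r\|\delta\|_\Phi,\qquad\|\delta\|_*\le\frac{9r}\lambda\|\delta\|_\Phi. \tag{18}$$

Suppose that some $\delta\in\mathcal C$ has $\|\delta\|_\Phi=7\Lambda r$. If the constant $c$ in (2) is small, then

$$\max_j|u_j|\le B\|\delta\|_1\le28B\Lambda r^2/\lambda\le1 .$$

Applying (10) to $Z'$ and $\delta\delta^\top$ gives $|\delta^\top Z'\delta|\le\lambda\|\delta\|_*^2$. Since $e^{-u}+u-1\ge u^2/3$ for $|u|\le1$, for small $c$ we get

$$\mathcal E(\delta)\ge\frac1{3M}\sum_jR_ju_j^2\ge\frac13\Big(\frac1\Lambda-\frac{81r^2}\lambda\Big)\|\delta\|_\Phi^2\ge\frac{\|\delta\|_\Phi^2}{6\Lambda}=\frac76\,r\|\delta\|_\Phi .$$

This contradicts (18).

By convexity, $\|\delta\|_\Phi<7\Lambda r$ throughout $\mathcal C$, and then $\|\delta\|_*\le63\Lambda r^2/\lambda$ by (18). Thus $\mathcal C$ is compact, a minimizer exists, and $\widehat\beta-\beta^0\in\mathcal C$. Finally, $\sup_f|\phi^\top(f)\delta|\le B\|\delta\|_1$. ∎

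*Proof of Corollary 1.* Proposition 1(a) gives $\Lambda=2e^{2L}$. For part (a), take $x=\log(ep)$ and note that $b=O(\sqrt{x/N})$ by Proposition 1(c).

For part (b), Proposition 1(c) gives $b\le C\sqrt{sx/N}$, so it remains to verify (A2). The polynomial $u=\phi^\top v$ has degree less than $N/2$, and hence

$$\sum_{j=0}^{N-1}u(j/N)^2=N\|v\|_2^2. \tag{19}$$

The frequencies $0$ and $1/2$ each contribute at most $2\|v\|_1^2$. Since $u$ is even, it follows that $\|v\|_2^2\le\|v\|_\Phi^2+4\|v\|_1^2/N$. If $c\le1/8$, then $s\le N/64$, and so

$$\|v_T\|_1\le\sqrt s\,\|v\|_2\le\sqrt s\,\|v\|_\Phi+\|v\|_1/4 .$$

This gives (A2) with $m=s$ and $\kappa=3/4$. ∎

## Appendix D: Proof of Theorem 2

Let $P_g$ be the Gaussian law of the sample with log SDF $g$, and write its covariance matrix as $I+\Upsilon_g$. Thus $\Upsilon_g$ is the Toeplitz matrix with symbol $e^g-1$.

*Proof of (5).* By [23, Lemma 4.10], there are $J\ge2$ subsets of $\{0,\dots,p-1\}$ of size $s$ whose pairwise symmetric differences exceed $s/2$, with $\log J\ge0.233\,s\log(p/s)$. We place coefficients $\pm a$ on each subset, where $a=c\sqrt{\log(ep/s)/N}$.

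The signs must keep the log SDF bounded. Spencer's theorem [24] states that, for $n\ge s$ linear forms in $s$ variables with coefficients in $[-1,1]$, some choice of signs makes every form at most $C\sqrt{s\log(2n/s)}$ in absolute value. Apply it to the values of $g=\phi^\top\beta$ at $8p$ equally spaced frequencies. By Bernstein's inequality, $\sup|g|$ is at most twice the maximum on this grid. Since $s\log^2(ep/s)\le Cp\le CN$, for small $c$ we get

$$\sup|g|\le Ca\sqrt{s\log(ep/s)}\le1 .$$

The resulting vectors and the zero vector lie in $\Theta(s,p,1)$, and their pairwise $L_r$ distances are at least $a(s/2)^{1/r}$. The eigenvalues of $I+\Upsilon_g$ lie in $[e^{-1},e]$, so

$$\mathrm{KL}(P_g,P_0)\le C\|\Upsilon_g\|_F^2\le CN\int(e^g-1)^2\le CNa^2s\le Cc^2\log J .$$

Fano's inequality [25, Theorem 2.5] states that, if these divergences are at most $\theta\log J$ with $\theta<1/8$, the maximal probability of misidentifying the hypothesis is at least

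$$\frac{\sqrt J}{1+\sqrt J}\Big(1-2\theta-\sqrt{2\theta/\log J}\Big).$$

This exceeds $1/4$ for small $c$, which proves (5).

*Proof of (6).* Put $\eta=c\log(1+p/s^2)$ and $a=\sqrt{\eta/N}$. Since $p\le N$, we have $\sqrt2\,as\le1/8$ for small $c$. Draw $l_1,\dots,l_s$ without replacement from $\{1,\dots,p-1\}$. Let $g_i=a\sum_{k\le i}\phi_{l_k}$ and $g=g_s$, and let $g'$ be an independent copy of $g$.

Gaussian integration shows that the chi-squared divergence of the mixture $EP_g$ from $P_0$ satisfies

$$1+\chi^2=E\det(I-\Upsilon_g\Upsilon_{g'})^{-1/2}=E\exp\Big\{\sum_{n\ge1}\frac{\mathrm{tr}(\Upsilon_g\Upsilon_{g'})^n}{2n}\Big\}.$$

All Fourier coefficients of $e^g-1$ and $e^{g'}-1$ are nonnegative. We may therefore bound each trace by letting all but one of its indices range over $\mathbb Z$. This gives

$$1+\chi^2\le E\exp\Big\{N\int\Gamma(g,g')\Big\},\qquad\Gamma(y,y')=-\tfrac12\log\{1-(e^y-1)(e^{y'}-1)\}. \tag{20}$$

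The function $\Gamma$ is bounded and analytic for complex $|y|,|y'|\le1/2$. It has nonnegative Taylor coefficients and vanishes when $yy'=0$. Let $\Gamma_n=\partial_y^n\Gamma/n!$. For $|y|,|y'|\le1/8$, Cauchy's estimates give

$$|\Gamma_n(y,y')-\gamma_ny'|\le C4^n(y^2+y'^2)$$

for some constants $|\gamma_n|\le C4^n$.

Condition on $g'$ and $l_1,\dots,l_{i-1}$. Let $c_n(h)\ge0$ be the Fourier coefficients of $\Gamma_n(g_{i-1},g')$. The function $g'$ has mean zero and Fourier coefficients at most $a$. Both $g'$ and $g_{i-1}$ are bounded by $\sqrt2\,as$ and have mean square at most $a^2s$. Hence

$$c_n(h)\le C4^na,\qquad c_n(0)\le C4^na^2s,\qquad\sum_hc_n(h)\le C4^nas. \tag{21}$$

Let $\Sigma_n$ be a sum of $n$ independent random signs. If $l_i=l$, the increment of $N\int\Gamma(\cdot,g')$ from $g_{i-1}$ to $g_i$ is

$$\xi(l)=N\sum_{n\ge1}a^n\int\phi_l^n\,\Gamma_n(g_{i-1},g')=N\sum_{n\ge1}(\sqrt2\,a)^n\,Ec_n(l\Sigma_n).$$

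Note that $\Sigma_1\ne0$, $4\sqrt2\,a\le1/2$ and $pa^2\le\eta$. So (21) gives, for an absolute constant $C_1$,

$$0\le\xi(l)\le C_1\eta,\qquad\sum_{l=1}^{p-1}\xi(l)\le CN(a^2s+pa^4s)\le C_1\eta s(1+\eta).$$

The next lag is uniform on at least $p/2$ values. By convexity of the exponential, conditionally,

$$Ee^{\xi(l_i)}\le1+\frac{2s}p(1+\eta)(e^{C_1\eta}-1)\le1+\frac{2s}p\big(e^{(C_1+1)\eta}-1\big)\le1+\frac1{2s},$$

provided that $c(C_1+1)\le1/4$.

Iterating over $i$ in (20) yields $\chi^2\le e^{1/2}-1<1$. The total variation distance between $P_0$ and the mixture is thus at most $1/2$. The log SDF at frequency zero is $0$ under $P_0$ and $\sqrt2\,as$ under every component of the mixture. Any estimator therefore errs by at least $as/\sqrt2$, with probability at least $1/4$, under one of these laws. ∎

## Appendix E: Proof of Theorem 3

Write $g=\log S$, $\delta=\widehat\beta-\beta^0$, $u_j=\phi^\top(f_j)\delta$ and $\varrho_j=R_je^{-u_j}-1$. The optimality conditions for (1) are

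$$\frac1M\sum_j\varrho_j\phi_l(f_j)=\lambda z_l,\qquad|z_l|\le1,\qquad z_l=\mathrm{sign}(\widehat\beta_l)\ \text{ if }\widehat\beta_l\ne0. \tag{22}$$

*Part (a): Construction.* We use the known ternary version of the Rudin–Shapiro polynomials [26]. With $\omega=e^{2\pi i/3}$, define for $k=0,1,2$

$$P_0^{(k)}=1,\qquad P_{\nu+1}^{(k)}(y)=\sum_{k'=0}^2\omega^{kk'}y^{k'3^\nu}P_\nu^{(k')}(y).$$

By induction, $P_\nu^{(k)}$ has $3^\nu$ coefficients, all cube roots of unity, and $\sum_k|P_\nu^{(k)}(y)|^2=3^{\nu+1}$ for $|y|=1$.

Choose $d=3^\nu$ with $s/3<d\le s$, and write $yP_\nu^{(0)}(y)=\sum_{l=1}^da_ly^l$. Put $\beta_l^0=\mathrm{Re}(a_l)/\sqrt{6d}$ for $1\le l\le d$, and set the other coefficients to zero. Then $|g|\le1$. Since $\mathrm{Re}(a_l)\in\{1,-1/2\}$,

$$\sigma_l:=\mathrm{sign}(\beta_l^0)=\tfrac43\sqrt{6d}\,\beta_l^0-\tfrac13,\qquad1\le l\le d. \tag{23}$$

*Part (a): Large $\lambda$.* Let $F=1+\sum_{l=1}^dw_l\phi_l$, with $w_l=\sqrt2\{1-l/(d+1)\}$. This is the Fejér kernel, so $F\ge0$, $\int F=1$ and $M^{-1}\sum_jF(f_j)\le N/(2M)\le2$. As $\varrho_j\ge-1$, (22) implies

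$$\lambda\Big(z_0+\sum_{l=1}^dw_lz_l\Big)=\frac1M\sum_j\varrho_jF(f_j)\ge-2 .$$

On the other hand, $\sum_lw_l\beta_l^0=\int Fg\le1$ and $\sum_lw_l=d/\sqrt2$. By (23), if $C_0$ is large and $\lambda\ge C_0/s$,

$$\sum_{l=1}^dw_l(z_l-\sigma_l)\ge\frac d{3\sqrt2}-\frac43\sqrt{6d}-1-\frac2\lambda\ge\frac d5 .$$

Each summand is at most $2\sqrt2$, and it vanishes when $\widehat\beta_l$ has sign $\sigma_l$. So at least $d/15$ indices have $|\delta_l|\ge|\beta_l^0|\ge(24d)^{-1/2}$. Hence $\|\delta\|_2^2\ge1/360>1/19^2$.

*Part (a): Small $\lambda$.* By Proposition 1(a), we may take $\Lambda=15$. Each $R_j$ is a nonnegative combination of $2K$ independent $\chi_1^2$ variables, with weights summing to at most 15. Therefore

$$P(R_j\le1/16)\ge\pi_K:=P(\chi_1^2\le1/240)^{2K}.$$

The average $Q=M^{-1}\sum_j(1-2\sqrt{R_j})_+$ has mean at least $\pi_K/2$, and it is a $2M^{-1/2}$-Lipschitz function of the Gaussian vector $Y$. The Gaussian Poincaré inequality gives $\mathrm{var}(Q)\le60/M$. So, with probability at least $1-C_K/N$, we have $Q\ge\pi_K/4$. On this event, which does not depend on $\lambda$, a fraction at least $\pi_K/4$ of the $R_j$ are below $1/4$.

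Because $N$ is odd, $\phi_0,\dots,\phi_M$ form an orthonormal basis of the even functions on the $N$ Fourier frequencies. Extend $\varrho$ evenly, with $\varrho_0=0$. Parseval's identity and (22) give $M^{-1}\sum_j\varrho_j^2\le N\lambda^2$. If $\lambda<C_0/s$ and $s\ge C_K\sqrt N$ with $C_K$ large, this is at most $\pi_K/32$. A fraction at most $\pi_K/8$ of the indices then have $|\varrho_j|>1/2$.

Thus $e^{u_j}=R_j/(1+\varrho_j)\le1/2$ for a fraction at least $\pi_K/8$ of the indices. By (19),

$$2\|\delta\|_2^2\ge\|\delta\|_\Phi^2\ge\pi_K(\log2)^2/8 .$$

Together with the case of large $\lambda$, this proves (a).

*Part (b).* By (8),

$$g(f_j)(ER_j-1)=\Xi(2\pi Df_j),\qquad\Xi(\theta)=\int\mathcal H(y)\cos\theta\,\big\{e^{\cos(\theta+2\pi Dy)-\cos\theta}-1\big\}\,dy .$$

The function $\Xi$ is even, and it is bounded and Lipschitz with absolute constants. Since $D$ is coprime to $N$, the average $M^{-1}\sum_j\Xi(2\pi Df_j)$ equals the mean of $\Xi$ over a period, up to $O(1/N)$.

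To evaluate this mean, fix $y$ and put $\vartheta=\theta+\pi Dy$ and $v=\sin(\pi Dy)\sin\vartheta$. The factor multiplying $\mathcal H(y)$ becomes

$$\{\cos(\pi Dy)\cos\vartheta+v\}(e^{-2v}-1).$$

The term containing $\cos\vartheta$ has mean zero over $\vartheta$. The other term has the same mean as $-v\sinh2v\le-2v^2$, which is at most $-\sin^2(\pi Dy)$.

Next, shifting a taper $n=\lceil N/D\rceil\le2N/D$ times by $D$ makes its support disjoint from the original. The triangle inequality gives $\sum_t(h_{k,t+D}-h_{k,t})^2\ge2/n^2$. Hence

$$\int\mathcal H(y)\sin^2(\pi Dy)\,dy=\frac1{4K}\sum_{k,t}(h_{k,t+D}-h_{k,t})^2\ge\frac{D^2}{8N^2}.$$

Apply Lemma 1 with $q=8$ to two quadratic forms. With the stated probability,

$$\frac1M\sum_jg(f_j)(R_j-1)\le-\frac{D^2}{8N^2}+C\sqrt{\frac xN},\qquad\frac1M\sum_jR_j\le e^2+C\sqrt{\frac xN}. \tag{24}$$

Let $\eta=\sup_f|\phi^\top(f)\delta|$. There is nothing to prove if $\eta\ge1/2$. Otherwise $|\delta_D|\le\eta<\beta_D^0=1/\sqrt2$, so $\widehat\beta_D>0$. Then (22) gives $\sum_jg(f_j)\varrho_j\ge0$. As $|e^{-u_j}-1|\le2\eta$,

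$$\frac1M\sum_jg(f_j)(R_j-1)\ge-\frac{2\eta}M\sum_jR_j .$$

Combining this with (24) proves (b). ∎

## Appendix F: Proof of Theorem 4

Let $Z_l=\int\phi_l(\widehat S^{(\mathrm u)}-S)$. Since $\widehat\gamma$ is unbiased and $\phi_l$ has degree at most $N/2$,

$$Z_l=N^{-1}(X^\top A_lX-EX^\top A_lX).$$

Here $X=(X_1,\dots,X_N)^\top$, and $A_l$ is the Toeplitz matrix whose symbol is obtained by dividing the $h$th Fourier coefficient of $\phi_l$ by $1-|h|/N$. For $|h|\le N/2$,

$$\frac{|h|}N=\frac14-\frac2{\pi^2}\sum_{n=1,3,5,\dots}\frac{\cos(2\pi nh/N)}{n^2}.$$

The absolute values of the coefficients in this series sum to $1/2$. Multiplying Fourier coefficients by $\cos(2\pi nh/N)$ averages two translates of the function. So multiplication by $|h|/N$ has norm at most $1/2$, in the uniform norm, on polynomials of degree at most $N/2$. Summing a geometric series gives $\|A_l\|\le2B$.

Lemma 1 now applies with $Y=X$ and $\Lambda=e^L$. It gives $\|Z\|_{(m)}\le\lambda/8$ with the stated probability.

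Let $\beta^0+\delta$ be feasible in (7), with objective value no larger than at the feasible point $\beta^0$. Put $u=\phi^\top\delta$ and $t^2=\int u^2$. The unpenalized objective changes by

$$\int S(e^u-1-u)-Z^\top\delta .$$

Both $\log S$ and $\log S+u$ are at least $-L$, so Taylor's theorem bounds the integral below by $e^{-L}t^2/2$. Inequalities (16) and (17) hold with $t$ in place of $\|\delta\|_\Phi$. They give

$$\frac{e^{-L}}2t^2+\frac\lambda4\|\delta\|_1\le\frac{2\lambda\sqrt s}\kappa\,t .$$

Thus $t\le4e^L\lambda\sqrt s/\kappa$ and $\|\delta\|_*\le72e^Ls\lambda/\kappa^2$. This proves that a minimizer exists and gives the coefficient bounds. The uniform bound follows from $|u|\le B\|\delta\|_1$. ∎
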